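# Bayesian Deep Convolutional Networks Benefit from Weight Sharing until Channels Far Outnumber Pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian convolutional network (CNN) with infinitely many channels and no pooling has the same Gaussian process (GP) limit as a locally connected network (LCN), so weight sharing has no effect on it. Finite CNNs trained by stochastic gradient descent (SGD) do profit from weight sharing. Novak et al. (2019) asked whether the optimizer or the finite width is responsible. We solve the finite-channel Bayesian problem on stationary random images when the numbers of channels $n$, pixels $d$ and training images grow proportionally. For any fixed depth, any Lipschitz nonlinearity and the standard prior, we prove a variational formula for the evidence, the learned covariances of all hidden layers, and the test error.

In this regime the LCN still predicts like the GP, while the CNN learns features. For labels produced by a convolutional teacher, the log loss of the CNN increases strictly with $n/d$. It equals that of the GP if and only if $n/d\to\infty$, and that of an oracle given the teacher's filters if and only if $n/d\to0$. The gain in test error can be exponential in the size of the receptive field. In this model, finite width alone therefore yields the whole benefit that any training algorithm could obtain.

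## 1 Introduction

Novak et al. (2019) and Garriga-Alonso et al. (2019) showed that a deep CNN with Gaussian weights converges to a GP, the CNN-GP, as its channel count grows. Novak et al. also noticed that, without pooling, the limit is unchanged if every location is given its own filters. Yet in their experiments the best finite CNNs clearly beat this GP, and LCNs did not. They conjectured that equivariance causes the gap, and asked for the roles of stochastic optimization and finite width to be separated.

Separating them requires understanding the Bayesian CNN with finitely many channels. We show that this model can be solved exactly on large images. A flattened readout has separate weights at each of the $d$ locations, so the CNN solves $d$ coupled regression problems with one shared representation. Changing that representation costs order $n$ in log prior probability and can gain order $d$ in log likelihood. An LCN must pay the same cost at every location. The usual limit, $n\to\infty$ at fixed $d$, hides this difference.

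Our contributions are the following.

1. We determine the evidence, hidden covariances and test error of deep nonlinear Bayesian CNNs with $n\propto d$ (Theorem 1). Filters overlap, all layers are inferred, and neither the prior nor the likelihood is rescaled.
2. We prove that Bayesian LCNs of the same size reduce to the CNN-GP, as do CNNs with $n\gg d$ (Theorem 2).
3. For convolutional teachers, we prove that $n\asymp d$ is the exact scale on which the CNN passes from Bayes-optimal performance to that of the GP (Theorem 3). The gap in test error can be exponentially large (Theorem 4).
4. We show that weight sharing also strictly helps for other local targets, including translation-invariant ones (Theorem 5).

Depth and filter size are fixed throughout, images have finite-range dependence, and targets are sums of local functions. We do not analyze the dynamics of SGD.

### 1.1 Related work

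For a fixed dataset, the posterior of a wide network converges to the GP posterior (Hron et al., 2020). Aitchison (2020) argued that finite Bayesian networks can do better because their kernels adapt. Bassetti, De Palma and Ladelli (2026) proved a large deviation principle for CNN covariances at fixed image size and sample size. In that regime the posterior has the same rate function as the prior. Our Lemma A.1 is a version of their principle for covariance functions on patches. For fully connected networks, see Andreis et al. (2026) and Papagiannouli et al. (2026).

The closest ideas come from statistical physics. Seroussi et al. (2023) observed that a large readout fan-in lets CNNs learn features in the standard scaling. They derived equations of state by a Gaussian variational approximation and left proofs open. Aiudi et al. (2025) predicted that CNN and LCN kernels renormalize differently when width is proportional to sample size. Their calculation has one hidden layer and boundedly many locations, and assumes a Gaussian equivalence. Baglioni et al. (2026) treat deeper networks through a Wishart ansatz. Rigorous results with width proportional to sample size cover linear networks (Hanin and Zlokapa, 2023; Bassetti et al., 2025), and fully connected networks that reduce to linear models (Camilli et al., 2025).

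Variational problems over layer kernels also arise when the outputs are replicated (Yang et al., 2023) or given a mean-field scaling (Lauditi et al., 2025). Here the pixels play that role in an unmodified network with one output. That many tasks can identify a shared prior goes back at least to Baxter (1997). For a fixed kernel, our formulas are deterministic equivalents of the kind known for ridge regression (Bai and Zhou, 2008; Hastie et al., 2022).

Wang and Wu (2023) and Lahoti et al. (2024) prove sample complexity separations between CNNs and LCNs on constructed tasks. Mori and Weber (2026) compare their online SGD dynamics for one-filter models with a fixed number of positions. These works do not address Bayesian inference or the passage to the GP limit. To our knowledge, Theorem 1 is the first proved learning curve for a deep nonlinear Bayesian CNN that learns features under the standard prior.

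## 2 Many-pixel Bayesian CNNs are Gaussian processes with a learned kernel

### 2.1 Preliminaries

**Images.** Let $\Lambda$ be a $D$-dimensional discrete torus with $d$ sites and equal sides, and let $[\pm k]=\{-k,\dots,k\}^D$. Attach i.i.d. random seeds to the sites. The pixel $x_\alpha\in[-1,1]^{n^0}$ is a fixed measurable function of the seeds in $\alpha+[\pm k_0]$. This includes i.i.d. pixels and correlated, non-Gaussian textures.

**Networks.** Fix a depth $L\ge1$, a filter radius $k$ and a Lipschitz function $\phi$, such as ReLU or erf. Let $n^1=\dots=n^L=n$ and $y^0=x$. For $0\le l<L$ set
$$z^l_{i,\alpha}=\sum_{j\le n^l}\sum_{\beta\in[\pm k]}\omega^l_{ij,\beta}\,y^l_{j,\alpha+\beta}+b^l_i,\qquad y^{l+1}=\phi(z^l),\qquad f(x)=\frac1{\sqrt{nd}}\sum_{j,\alpha}a_{j\alpha}y^L_{j,\alpha}+b .$$
Under the prior $\pi$, all parameters are independent centered Gaussians. Filters have variance $\sigma_\omega^2/(n^l(2k+1)^D)>0$, biases have variance $\sigma_b^2>0$, and the $a_{j\alpha}$ have variance one. This is the vectorized architecture of Novak et al. The LCN has independent hidden filters and biases at each location.

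**Patches.** Let $\mathcal P_l$ be the set of pixel arrays indexed by $[\pm lk]$. An activation in layer $l$ is a function of a patch in $\mathcal P_l$. Write $x_{[\alpha]}\in\mathcal P_L$ for the patch centered at $\alpha$, $\mu$ for its law, and $\mathcal H=L^2(\mu)$.

**Labels.** Fix bounded measurable functions $g,\psi_1,\dots,\psi_r$ on $\mathcal P_L$, and draw i.i.d. standard Gaussians $a^*_{j\alpha}$. The target is
$$f_*(x)=\frac1{\sqrt d}\sum_\alpha\Big(g(x_{[\alpha]})+\frac1{\sqrt r}\sum_{j}a^*_{j\alpha}\psi_j(x_{[\alpha]})\Big)-c_*,$$
where $c_*$ makes its mean over $x$ zero. The first term is translation invariant, and the second is a teacher with a flattened readout. Put $K_*=r^{-1}\sum_j\psi_j\otimes\psi_j$. We observe $N$ independent images $X=(x^i)$ with labels $t_i=f_*(x^i)+\sigma_*\varepsilon_i$, where $\sigma_*>0$ and the $\varepsilon_i$ are independent standard Gaussians.

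**Inference.** The learner uses a Gaussian likelihood of variance $\sigma^2>0$. Let $\hat f$ be its posterior mean. Its log loss and test error are
$$\mathcal L_d=-\tfrac1d\log p(t\mid X),\qquad R_d=\sigma_*^2+\mathbb E_x(\hat f(x)-f_*(x))^2 .$$
By the chain rule, $d\mathcal L_d$ is the total log loss of predicting each label from the preceding examples. We take
$$d,n\to\infty,\qquad N/d\to\nu\in(0,\infty),\qquad n/d\to\gamma\in[0,\infty].$$
Limits of random quantities are in probability over the target and the training set.

### 2.2 A variational principle for the posterior

This section introduces the objects in the main result. All proofs are in the appendix.

#### 2.2.1 Given its hidden layers, the network is a GP built from patch covariances

Define $K^l_\alpha(p,p')=\frac1{n^l}\sum_j y^l_{j,\alpha}(p)y^l_{j,\alpha}(p')$ for $p,p'\in\mathcal P_l$. Given the hidden parameters, $f$ is a centered GP with covariance
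$$\mathcal K(x,x')=\sigma_b^2+\frac1d\sum_\alpha K^L_\alpha(x_{[\alpha]},x'_{[\alpha]}).\tag{1}$$
In a CNN, $K^l_\alpha=K^l$ does not depend on $\alpha$, and its prior law does not depend on $d$. Given $K^l$, the channels $z^l_i$ are i.i.d. GPs on $\mathcal P_{l+1}$ with covariance
$$(\mathcal AK^l)(p,p')=\sigma_b^2+\frac{\sigma_\omega^2}{(2k+1)^D}\sum_{\beta\in[\pm k]} K^l(p^\beta,p'^\beta),$$
where $p^\beta$ is the subpatch centered at $\beta$. Starting from $K^0_\infty=K^0$, let $K^{l+1}_\infty=\mathbb E[\phi(z)\otimes\phi(z)]$ with $z\sim\mathcal N(0,\mathcal AK^l_\infty)$. The CNN-GP is (1) with every $K^L_\alpha$ equal to $K_\infty:=K^L_\infty$.

#### 2.2.2 Moving the patch covariances costs order $n$

For continuous positive semi-definite (PSD) kernels $K$ on $\mathcal P_{l-1}$ and $K'$ on $\mathcal P_l$, let
$$J(K'\mid K)=\sup\Big\{\sum_{a,b}B_{ab}K'(p_a,p_b)-\log\mathbb E_{z\sim\mathcal N(0,\mathcal AK)}\exp\sum_{a,b}B_{ab}\phi(z(p_a))\phi(z(p_b))\Big\}.$$
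The supremum is over finite families of patches and symmetric matrices $B$. The prior large deviation rate of $\mathbf K=(K^1,\dots,K^L)$, at speed $n$, is
$$I(\mathbf K)=\sum_{l=1}^LJ(K^l\mid K^{l-1}).$$

#### 2.2.3 The log likelihood of a patch covariance is of order $d$

Define operators $\Gamma_\beta$ on $\mathcal H$ by $\langle h,\Gamma_\beta h'\rangle=\operatorname{Cov}(h(x_{[0]}),h'(x_{[\beta]}))$. Only finitely many are nonzero. Their Fourier series $\Gamma(\xi)=\sum_\beta e^{\mathrm i\xi\cdot\beta}\Gamma_\beta$ is bounded and PSD. View a kernel $K$ as a trace-class operator on $\mathcal H$, and put
$$S_K(\xi)=\Gamma(\xi)^{1/2}K\,\Gamma(\xi)^{1/2},\qquad S_*=S_{K_*},\qquad \tau[S]=\int_{[0,2\pi]^D}\operatorname{tr}S(\xi)\,\frac{d\xi}{(2\pi)^D}.$$
We call $S_K$ the *symbol* of $K$. Let $\kappa=\kappa(K)>0$ be the unique solution of
$$\nu=\sigma^2/\kappa+\tau[S_K(S_K+\kappa)^{-1}].\tag{2}$$
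Frequency zero needs a correction, because the labels determine the mean output. Set
$$K^\flat=K-\frac{K1\otimes K1}{\sigma_b^2+\langle1,K1\rangle},\qquad \hat g=\Gamma(0)^{1/2}g,$$
$$Q_j(K)=\sigma_*^2\kappa^{-j}+\tau[S_*(S_K+\kappa)^{-j}]+\langle\hat g,(S_{K^\flat}(0)+\kappa)^{-j}\hat g\rangle\qquad(j=1,2).$$
The limiting log loss and test error of the GP with patch covariance $K$ are
$$F(K)=\tfrac12\Big\{\tau[\log(1+S_K/\kappa)]+\nu\log(2\pi\nu\kappa)+\frac{\sigma^2}\kappa-\nu+Q_1(K)\Big\},\tag{3}$$
$$\mathcal R(K)=\frac{\nu\kappa^2\,Q_2(K)}{\nu-\tau[S_K^2(S_K+\kappa)^{-2}]}.\tag{4}$$

#### 2.2.4 The posterior balances the two

Define
$$\Phi(\gamma)=\min_{\mathbf K}\big\{F(K^L)+\gamma I(\mathbf K)\big\},\tag{5}$$
and let $\mathcal M_\gamma$ be the set of minimizers. Kernels carry the uniform topology.

**Theorem 1.** Consider the Bayesian CNN with $0<\gamma<\infty$. Then $\mathcal M_\gamma$ is nonempty and compact, and the following hold.

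1. $\mathcal L_d\to\Phi(\gamma)$.
2. If $\mathbf K$ is drawn from the posterior, its distance to $\mathcal M_\gamma$ tends to zero.
3. The $L^2$ distance between $\hat f$ and the GP predictor with the sampled covariance $K^L$ tends to zero. The distance from $R_d$ to the set $\{\mathcal R(K^L):\mathbf K\in\mathcal M_\gamma\}$ tends to zero.
4. For Lebesgue-almost every $(\nu,\sigma_*)$, that set is a single number, which is then the limit of $R_d$.

## 3 Without weight sharing, the kernel is not learned

**Theorem 2.** Consider the Bayesian LCN with $0<\gamma\le\infty$, or the Bayesian CNN with $\gamma=\infty$. The $L^2$ distance between $\hat f$ and the CNN-GP predictor tends to zero, and
$$\mathcal L_d\to F(K_\infty),\qquad R_d\to\mathcal R(K_\infty).$$
The CNN-GP has the same two limits.

Since $I$ vanishes at $(K^l_\infty)_l$, we always have $\Phi(\gamma)\le F(K_\infty)$. The difference is the exact value of weight sharing, in nats per pixel.

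## 4 The benefit of weight sharing has a sharp threshold

We say that the labels come from a *convolutional teacher* if $g=0$, $\sigma_*=\sigma$, and $\psi_1,\dots,\psi_r$ are the top activations of a fixed CNN with the same $L$, $k$ and $\phi$. Its finite widths and hidden parameters are arbitrary, and unknown to the learner.

**Theorem 3.** Suppose the labels come from a convolutional teacher with $S_*\ne S_{K_\infty}$.

1. $\Phi$ is concave and strictly increasing on $(0,\infty)$. It tends to $F(K_*)$ as $\gamma\to0$ and to $F(K_\infty)$ as $\gamma\to\infty$.
2. For any sequence $n\to\infty$, the Bayesian CNN satisfies
$$\mathcal L_d\to F(K_*)\iff n/d\to0,\qquad\quad \mathcal L_d\to F(K_\infty)\iff n/d\to\infty.$$
3. As $\gamma\to0$, uniformly on $\mathcal M_\gamma$, we have $\tau|S_{K^L}-S_*|\to0$ and $\mathcal R(K^L)\to\mathcal R(K_*)$.
4. Let $\eta>0$. Any learning procedure, even one given $\psi_1,\dots,\psi_r$, has log loss at least $F(K_*)-\eta$ and test error at least $\mathcal R(K_*)-\eta$ with probability tending to one.

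**Theorem 4.** Suppose the labels come from a convolutional teacher, $\phi$ is not affine, and the pixels are i.i.d. with support of cardinality $2\le s\le\infty$. Let $\varrho=(s-1)s^{(2Lk+1)^D-1}$. Then
$$\liminf_{\nu\to\infty}\nu\,(\mathcal R(K_\infty)-\sigma^2)\ge\sigma^2\varrho,\qquad\quad\mathcal R(K_*)-\sigma^2\le\frac{\sigma^2r}{\nu-r}\quad(\nu>r).$$
Moreover, $S_*\neq S_{K_\infty}$ whenever $r<\varrho$.

Take $r<\varrho$, then $\nu$ large, then $\gamma$ small. By Theorems 1–4, the excess test error of the LCN is larger than that of the CNN of equal width by any prescribed factor below $\varrho/r$. For binary images and two $3\times3$ ReLU layers, $\varrho=2^{24}$. For continuous pixels the factor is unbounded.

## 5 Discussion

### 5.1 Finite width suffices, and no optimizer can improve on it

The CNN and LCN above have the same connectivity, width, prior variances and inference rule. The gap between them is therefore due to weight sharing alone, which establishes a Bayesian form of the conjecture of Novak et al. By Theorem 3, exact inference with $n/d$ small already approaches the information-theoretic limit. SGD may have computational advantages, and it may do better than the posterior at large $n/d$. It is not needed for the statistical gain.

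### 5.2 Translation-invariant targets also benefit, even without pooling

**Theorem 5.** Let $g,\psi_1,\dots,\psi_r$ be arbitrary, and suppose $\sigma_*=\sigma$ and $S_{K_\infty}\ne0$. Multiply the target by an amplitude $\lambda\ge0$. For all but at most one value of $\lambda$, the function $\Phi$ is strictly increasing and $\Phi(\gamma)<F(K_\infty)$ for every finite $\gamma$.

Taking all $\psi_j=0$ gives labels that are invariant under translations of the image.

### 5.3 The threshold is set by the pixel count

Since $N\propto d$, one might suspect that the relevant ratio is $n/N$. Letting $\nu$ grow distinguishes the two. In the setting of Theorem 4 with $s<\infty$, the space $\mathcal H$ is finite dimensional and $K_\infty$ is invertible (§D.3), so $K_*\preceq CK_\infty$. Equation (2) gives $\sigma^2/\kappa=\nu-O(1)$, and then (3) gives $F(K_\infty)-F(K_*)=O(\log\nu)$. Since $K_*$ minimizes $F$ (Lemma D.1), every $\mathbf K\in\mathcal M_\gamma$ has
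$$I(\mathbf K)=O(\log\nu)/\gamma .$$
The hidden covariances thus return to their GP values once $\gamma\gg\log\nu$, even if $n/N=\gamma/\nu$ is very small.

## 6 Conclusion

On large stationary images, a deep Bayesian CNN behaves as a GP whose patch covariance solves (5). The ratio of channels to pixels sets the strength of the regularization toward the CNN-GP. The equivalence of CNNs and LCNs is one end of this family, and Bayes-optimal feature learning is the other. Receptive fields that grow with the image, LCNs with $n\ll d$, and gradient-based training in this scaling remain open.

# Appendices

## A Setup and preliminary estimates

### A.1 Setup

Constants $c,C$ do not depend on $d$ or $n$. We write $|\cdot|$ for vector norms, and $\|\cdot\|$ for operator norms and for the $L^2$ norm of a function of the image.

**Coloring.** Color $\Lambda$ with a bounded number $\chi$ of colors, so that sites of equal color are at sup-distance more than $2(Lk+k_0)$. Patches of one color are mutually independent. In particular,
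$$\operatorname{Var}\Big(\sum_\alpha h_\alpha(x_{[\alpha]})\Big)\le\chi\sum_\alpha\operatorname{Var}h_\alpha(x_{[\alpha]}).\tag{6}$$

**Fields.** A *field* $Y=(Y_\alpha)$ is a family of bounded measurable maps from $\mathcal P_L$ to a separable Hilbert space. It defines kernels $\langle Y_\alpha(p),Y_\alpha(p')\rangle$, and hence a GP through (1). A network has the field $Y_\alpha=y^L_{\cdot,\alpha}/\sqrt n$. With $G_Y=\mathcal K(X,X)+\sigma^2I$, put
$$\ell_Y=\frac{\log\det(2\pi G_Y)+t^\top G_Y^{-1}t}{2d},\quad q_Y=\frac{\operatorname{tr}G_Y^{-1}}d,\quad v_Y=\frac{G_Y^{-1}t}{\sqrt d},\quad m_Y=\mathcal K(\cdot,X)G_Y^{-1}t.$$
These depend only on the kernels. We use the subscript $K$ when all the kernels equal $K$. The evidence is $\mathbb E_\pi e^{-d\ell_Y}$, and $\hat f=\mathbb E_{\rm post}m_Y$.

We also use the mean and centered features
$$w=d^{-1/2}(\mathbb E_\mu Y_\alpha)_\alpha,\qquad\Psi(x)=d^{-1/2}(Y_\alpha(x_{[\alpha]}))_\alpha-w.$$
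Let $\Psi_X[Y]$ be the operator with rows $\Psi(x^i)$.

**Regular kernels.** A kernel is *$M$-regular* if it has a feature map that is bounded by $M$ and $M$-Lipschitz. Such kernels form a compact set, by Arzelà–Ascoli.

Fix a rounding $p\mapsto[p]$ of pixels to a finite grid, with $|p-[p]|\le\delta$ on $\mathcal P_L$. Put $Y^\delta_\alpha(p)=Y_\alpha([p])$ and $K^\delta(p,p')=K([p],[p'])$. If $K$ is $M$-regular, then $K-K^\delta$ has trace norm at most $2M^2\delta$.

**Continuity.** Equation (2) gives
$$\sigma^2\le\nu\kappa\le\sigma^2+\tau[S_K],\qquad \Delta:=\nu-\tau[S_K^2(S_K+\kappa)^{-2}]\ge\sigma^2/\kappa,$$
$$\partial_{\sigma^2}\kappa=1/\Delta,\qquad\partial_\nu\kappa=-\kappa/\Delta.\tag{7}$$
By the resolvent identity, $\kappa$, $F$ and $\mathcal R$ are uniformly continuous in trace norm on bounded sets. Rounding then shows that they are continuous on $M$-regular kernels in the uniform topology. Also $F\ge\frac\nu2\log(2\pi\sigma^2)$, because $\log u\le u-1$. Finally, (2) says exactly that $2F-Q_1$ is stationary in $\kappa$.

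### A.2 Preliminary

We use three standard facts on large deviation principles (LDPs) from Dembo and Zeitouni (1998).

- Averages of i.i.d. vectors whose log moment generating function is finite near zero satisfy an LDP, with its Legendre transform as rate (Corollary 6.1.6).
- If the upper and lower exponential rates of shrinking basic neighborhoods agree at every point, a weak LDP holds (Theorem 4.1.11).
- Exponential tightness upgrades a weak LDP to a full LDP with compact level sets. It also transfers the LDP from a coarser Hausdorff topology (Lemma 1.2.18, Corollary 4.2.6).

**Lemma A.1.** The following hold for large $n$.

1. For every $T$ there is $M$ such that, at any given location of a CNN or LCN, $K^1_\alpha,\dots,K^L_\alpha$ are $M$-regular except with prior probability $e^{-Tn}$.
2. For $\delta,\eta>0$ there is $c>0$ such that $\sup|(K^L_\alpha)^\delta-K_\infty^\delta|\le\eta$ except with prior probability $e^{-cn}$.
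3. In a CNN, $\mathbf K$ satisfies an LDP at speed $n$ in the uniform topology, with rate $I$. Each level set of $I$ is compact and consists of $M$-regular kernels for some $M$. The only zero of $I$ is $(K^l_\infty)_l$.

*Proof.* (1) Boundedly many matrices $\sqrt{n^l/n}\,\omega^l_{\cdot\cdot,\beta}$ and vectors $b^l/\sqrt n$ feed one location. For large $u$, each has norm at most $u$ except with probability $e^{-cu^2n}$. These norms bound the size and Lipschitz constant of $y^l/\sqrt n$, by induction on $l$.

(2) Given the lower layers, each entry of $K^l_\alpha$ is an average of $n$ i.i.d. subexponential variables. Their mean is a continuous function of boundedly many lower covariances, and their subexponential norm is locally bounded. Apply Bernstein's inequality layer by layer on the finite grid.

(3) Restrict all kernels to patches with pixels in a finite set $Q$. The restrictions can be generated as
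$$K^l=\frac1n\sum_i\phi(z_i)\phi(z_i)^\top,\qquad z_i=(\mathcal AK^{l-1})^{1/2}\mathsf g^l_i,$$
with independent standard Gaussian vectors $\mathsf g_i^l$. Fix a target $(\bar K^l)_l$, with $\bar K^0=K^0$. Define $\tilde K^l$ by the same formula with $\bar K^{l-1}$ in place of $K^{l-1}$. The $\tilde K^l$ are independent. By the first fact above, the rate of shrinking neighborhoods of the target for $\tilde{\mathbf K}$ is $\sum_lJ^Q(\bar K^l\mid\bar K^{l-1})$, where $J^Q$ uses only patches over $Q$.

Outside an event of probability $e^{-Tn}$, all the averages $n^{-1}\sum_i|\mathsf g_i^l|^2$ are bounded by a constant depending on $T$. Since $\phi$ is Lipschitz, we then have
$$\|K^l-\tilde K^l\|\le C_T\|(\mathcal AK^{l-1})^{1/2}-(\mathcal A\bar K^{l-1})^{1/2}\|$$
for $K^{l-1}$ near $\bar K^{l-1}$. By induction on $l$, if either of $\mathbf K,\tilde{\mathbf K}$ is close enough to the target, so is the other. As $T$ is arbitrary, the two have the same local rates.

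The $J^Q$ increase with $Q$, so taking the supremum gives a weak LDP with rate $I$ for pointwise convergence. Part (1) gives exponential tightness in the uniform topology, and hence the full LDP. Its lower bound and part (1) show that $I\ge T$ off the $M$-regular set. Finally, a Cramér rate vanishes only at the mean. ∎

**Lemma A.2.** If $Y$ is a deterministic field bounded by $s$, then for all $T\ge0$,
$$\mathbb P\big(\|\Psi_X[Y]\|^2>Cs^2(1+T)\big)\le e^{-Td}.$$

*Proof.* Fix a unit vector $u\in\mathbb R^N$. Then $|\Psi_X^\top u|^2=d^{-1}\sum_\alpha V_\alpha^2$, where
$$V_\alpha=\Big|\sum_iu_i\big(Y_\alpha(x^i_{[\alpha]})-\mathbb E_\mu Y_\alpha\big)\Big|.$$
We have $\mathbb EV_\alpha\le s$, and changing image $i$ changes $V_\alpha$ by at most $2s|u_i|$. McDiarmid's inequality gives $\mathbb E\exp(V_\alpha^2/Cs^2)\le2$. Independence within colors and Hölder's inequality across colors give $\mathbb E\exp(\sum_\alpha V_\alpha^2/C\chi s^2)\le2^d$. Apply Markov's inequality and a union bound over a $\frac12$-net of at most $5^N$ unit vectors. ∎

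**Lemma A.3.** Write $\|Y\|_X=\sup_{\alpha,p}|Y_\alpha(p)|+\|\Psi_X[Y]\|$. Suppose $\|Y\|_X$, $\|Y'\|_X$ and $|t|^2/d$ are at most $M$. Then $|v_Y|,\|m_Y\|\le C_M$, and
$$|\ell_Y-\ell_{Y'}|+|q_Y-q_{Y'}|+|v_Y-v_{Y'}|+\|m_Y-m_{Y'}\|\le C_M\Big(\|Y-Y'\|_X+\frac{\log d}d\Big).$$

*Proof.* Write the readout weights as $\sqrt d\,\theta$, and let $c$ be the mean output. The ridge regression form of GP inference says that $t^\top G_Y^{-1}t/d$ is the minimum of
$$\mathcal E_Y(\theta,c)=\frac1{\sigma^2}\Big|\frac{t-c\mathbf 1}{\sqrt d}-\Psi_X\theta\Big|^2+|\theta|^2+\frac1{\sigma_b^2}\Big(\frac c{\sqrt d}-\langle w,\theta\rangle\Big)^2 .\tag{8}$$
At the minimizer, $m_Y=\sqrt d\langle\theta,\Psi\rangle+c$ and $v_Y=(t-m_Y(X))/(\sigma^2\sqrt d)$.

Since $N/d\to\nu>0$, the Hessian of (8) is bounded above and below by positive constants. Its coefficients are Lipschitz in $Y$ for $\|\cdot\|_X$, and hence so are its minimum and minimizer. With (6), this handles $v$, $m$ and the quadratic part of $\ell$.

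The matrix $G_Y$ differs from $\Psi_X\Psi_X^\top+\sigma^2I$ by rank at most two, and both have spectrum in $[\sigma^2,Cd]$. By interlacing, their log determinants and inverse traces differ by $O(\log d)$. For the second matrix, these two quantities divided by $d$ are Lipschitz in $\Psi_X$. ∎

## B Gaussian processes with a fixed patch covariance

### B.1 A deterministic equivalent

The next lemma uses the standard leave-one-out method. We give the proof because we need entrywise and two-kernel versions.

Let $Z$ have $N$ i.i.d. rows distributed as $\zeta\in\mathbb R^{O(d)}$, and let $\Sigma=\mathbb E\zeta\zeta^\top$. Assume that $\operatorname{Var}(\zeta^\top B\zeta)\le C\|B\|_F^2$ for all $B$. Assume also that $\|Z\|/\sqrt d$, and $\langle h,\zeta\rangle$ for unit $h$, have uniformly bounded moments of every order. For a deterministic PSD matrix $A$ of bounded norm, put
$$W=\frac{Z^\top Z}{d\sigma^2},\qquad U=(I+AW)^{-1},\qquad G=\frac{ZAZ^\top}d+\sigma^2I,\qquad H=WU=\frac{Z^\top G^{-1}Z}d.$$
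Let $\nu_d=N/d$. Let $\kappa_d$ solve $\nu_d=\sigma^2/\kappa+d^{-1}\operatorname{tr}A\Sigma(A\Sigma+\kappa)^{-1}$, and put $\bar H=\Sigma(A\Sigma+\kappa_d)^{-1}$. Primes refer to a second such matrix $A'$.

**Lemma B.1.** For deterministic $B$ of bounded trace norm and $u$ of bounded norm, the following tend to zero in probability:

1. $\operatorname{tr}B(H-\bar H)$ and $|(H-\bar H)u|_\infty$;
2. $d^{-1}\log\det G-\big[d^{-1}\log\det(I+A\Sigma/\kappa_d)+\nu_d\log(\nu_d\kappa_d)+\sigma^2/\kappa_d-\nu_d\big]$;
3. $(Uu)^\top\Sigma\,U'u-\nu\kappa_d\kappa_d'\sigma^{-2}(Uu)^\top W\,U'u$.

*Proof.* Write $O_*(a)$ for a variable whose $L^q$ norm is $O(a)$ for every $q$. A subscript $i$ on a matrix means that row $\zeta_i$ is removed. The matrix $U_iA$ is symmetric with $0\preceq U_iA\preceq A$. Hence $U_i=I-U_iAW_i$ has norm $O_*(1)$. Put $s_i=\sigma^2+\zeta_i^\top U_iA\zeta_i/d\ge\sigma^2$. The Sherman–Morrison formula and $U=I-AH$ give
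$$H-H_i=\frac{U_i^\top\zeta_i\zeta_i^\top U_i}{d\,s_i},\qquad U-U_i=-A(H-H_i),\qquad\zeta_i^\top U=\frac{\sigma^2}{s_i}\zeta_i^\top U_i.\tag{9}$$

(1) Since $U_i$ is independent of $\zeta_i$, splitting $B$ into rank-one terms gives $\operatorname{tr}B(H-H_i)=O_*(1/d)$. Burkholder's inequality, applied to the martingale that reveals the rows, gives
$$\operatorname{tr}B(H-\mathbb EH)=O_*(d^{-1/2}).\tag{10}$$
The same holds for $U$. Define $\tilde\kappa$ by $\nu_d\tilde\kappa=\sigma^2+\mathbb E\operatorname{tr}(\Sigma UA)/d$. It is bounded away from $0$ and $\infty$. By (9), (10) and the variance assumption, $s_i-\nu_d\tilde\kappa\to0$ in $L^2$. Therefore, uniformly in $B$,
$$\mathbb E\operatorname{tr}BH=\nu_d\,\mathbb E\big[\zeta_1^\top U_1B\zeta_1/s_1\big]=\mathbb E\operatorname{tr}(B\Sigma U)/\tilde\kappa+o(1).$$
So $\mathbb EH=\Sigma\,\mathbb EU/\tilde\kappa+o(1)$ in operator norm. With $U=I-AH$, this gives $\mathbb EU=\tilde\kappa(A\Sigma+\tilde\kappa)^{-1}+o(1)$. The inverse is bounded for the same reason as $U_i$.

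Substituting into the definition of $\tilde\kappa$ shows that it solves the equation for $\kappa_d$ up to $o(1)$. The right side of that equation has derivative at most $-\sigma^2/\kappa^2$. Thus $\tilde\kappa-\kappa_d\to0$ and $\|\mathbb EH-\bar H\|\to0$. Now (10) gives the first claim, also in $L^1$. Its fourth moment and a union bound over the $O(d)$ coordinates give the second.

(2) Replace $A$ by $sA$ with $s\in[0,1]$. The two terms agree at $s=0$. Their derivatives in $s$ are $d^{-1}\operatorname{tr}AH(sA)$ and $d^{-1}\operatorname{tr}A\bar H(sA)$, the latter because the bracket is stationary in $\kappa_d$. Apply (1) and dominated convergence.

(3) By (9), removing one row changes each of the two bilinear forms by $O_*(1/d)$. Each therefore concentrates around its mean, as in (10). The last identity in (9) gives
$$\mathbb E(Uu)^\top WU'u=\nu_d\sigma^2\,\mathbb E\frac{(\zeta_1^\top U_1u)(\zeta_1^\top U_1'u)}{s_1s_1'}=\frac{\sigma^2}{\nu\kappa_d\kappa_d'}\mathbb E(Uu)^\top\Sigma U'u+o(1).\qquad∎$$

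### B.2 Covariances of finite rank

**Proposition B.2.** Let $V\subset\mathcal H$ be a finite-dimensional space of bounded functions containing $1,g,\psi_1,\dots,\psi_r$. Uniformly over $K,K'$ in a bounded set of PSD operators on $V$, with $\kappa=\kappa(K)$ and $\kappa'=\kappa(K')$,
$$\ell_K\to F(K),\qquad\sigma_*^2+\|m_K-f_*\|^2\to\mathcal R(K),\tag{11}$$
$$q_K\to\frac1\kappa,\qquad\frac{\langle\varepsilon,v_K\rangle}{\sqrt d}\to\frac{\sigma_*}\kappa,\qquad\|m_K-m_{K'}\|^2-\nu|\kappa v_K-\kappa'v_{K'}|^2\to0.\tag{12}$$
Moreover, fix $K$ and an integer $j_0$. Replacing $K$ at up to $j_0$ locations by other operators from the bounded set changes $\ell$ and $m$ by $o(1)$, uniformly over the replacements.

*Proof.* **Reduction to Lemma B.1.** Let $h$ be the vector formed by an orthonormal basis of $V$, and identify elements of $V$ with their coordinates. Take
$$\zeta=\Big(\big(h(x_{[\alpha]})-\mathbb E_\mu h\big)_\alpha,\ 1,\ \varepsilon\Big),\qquad u=\Big(d^{-1/2}\big(g+r^{-1/2}\textstyle\sum_ja^*_{j\alpha}\psi_j\big)_\alpha,\ 0,\ \sigma_*\Big).$$
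Then $t=Zu$. The vector $u$ is independent of $Z$, and $|u|$ converges, so we may condition on it. Call the last two basis vectors $e_c$ and $e_\varepsilon$, and call the other coordinates spatial.

The moment assumptions follow from the coloring, Hoeffding's inequality and Lemma A.2. For the variance assumption, expand $\operatorname{Var}(\zeta^\top B\zeta)$ in cumulants of the centered coordinates. The pairings contribute at most $2\|\Sigma\|^2\|B\|_F^2$. A fourth cumulant is bounded, and vanishes unless its four sites are within bounded distance, so these terms contribute $O(\|B\|_F^2)$. The constant coordinate adds a linear term with variance of the same order.

Fix $K$ and use the field $Y_\alpha=K^{1/2}h$. Let $\Xi=I_d\otimes K^{1/2}$, extended by zero to the last two coordinates. Then $\Psi_X=Z\Xi/\sqrt d$. At $c=0$, (8) is ridge regression with prior matrix
$$A=\Xi\,(I+ww^\top/\sigma_b^2)^{-1}\Xi .$$
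Its minimum is $u^\top Hu$, and its minimizer $\hat\theta$ satisfies
$$u-\Xi\hat\theta=Uu,\qquad\hat\theta=\Xi Hu-w\langle w,\hat\theta\rangle/\sigma_b^2.\tag{13}$$
The derivative of (8) in $c$ at $(\hat\theta,0)$ is $-2e_c^\top Hu+o(1)$. This tends to zero, since $\bar He_c=e_c/\kappa_d$ and $e_c^\top u=0$. By strong convexity, $(\hat\theta,0)$ is within $o(1)$ of the true minimizer. Also $G_K-G$ has bounded rank, so interlacing applies as in Lemma A.3.

**The limits.** On the spatial coordinates, $\Sigma$ and $A$ are block circulant. The Fourier blocks of $\Sigma$ are the compressions $\Gamma_V(\xi)$ of $\Gamma(\xi)$ to $V$. Those of $A$ are $K^\flat$ at frequency zero and $K$ elsewhere. The matrix $\Gamma_V(K\Gamma_V+\kappa)^{-1}$ is the compression of $\Gamma^{1/2}(S_K+\kappa)^{-1}\Gamma^{1/2}$, and $K\Gamma_V$ has the same nonzero eigenvalues as $S_K$. Normalized traces are thus Riemann sums for $\tau$, and $\kappa_d\to\kappa$.

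The spatial part of $u$ is $g$ at frequency zero plus a Gaussian vector with covariance $I_d\otimes K_*/d$. Hence $u^\top\bar Hu$ has variance $O(1/d)$ and mean tending to $Q_1(K)$. Lemma B.1 now gives $\ell_K\to F(K)$. It also gives
$$q_K=\frac{N-\operatorname{tr}AH}{d\sigma^2}+o(1)\to\frac1\kappa,\qquad\frac{\langle\varepsilon,v_K\rangle}{\sqrt d}=e_\varepsilon^\top Hu+o(1)\to\frac{\sigma_*}\kappa .$$

By (13), $v_K=ZUu/(\sigma^2\sqrt d)+o(1)$. The prediction error on a fresh example is $\zeta^\top Uu$, up to $o(1)$ in $L^2$. Lemma B.1(3) therefore says that
$$\sigma_*^2+\langle m_K-f_*,\,m_{K'}-f_*\rangle=\nu\kappa\kappa'\langle v_K,v_{K'}\rangle+o(1).\tag{14}$$
This implies the last limit in (12).

The function $\sigma^2\mapsto t^\top G^{-1}t/d$ is convex and converges pointwise to the differentiable function $Q_1$. So its derivative converges, and (7) gives $|v_K|^2\to Q_2/\Delta$. Together with (14), this proves the second limit in (11). Uniformity in $K,K'$ follows from a finite net, Lemma A.3 and continuity of the matrix square root.

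**Replacements.** The matrix $\bar H$ is bounded and block circulant on the spatial coordinates. Each spatial entry of $\bar Hu$ is therefore Gaussian, with mean $O(d^{-1/2})$ and variance $O(1/d)$. By Lemma B.1(1), the spatial entries of $Hu$ tend to zero uniformly. By (13), so do those of $\hat\theta$.

Let $\Xi',w'$ describe the modified field. Only boundedly many coordinates change, so
$$|(\Xi'-\Xi)\hat\theta|+|(\Xi'-\Xi)Hu|+|w'-w|\to0$$
uniformly over the replacements. Thus the value and gradient of (8) at $(\hat\theta,0)$ change by $o(1)$. By strong convexity, so do the minimum, the minimizer and the predictor. The log determinant changes by $O(\log d)$, by interlacing. ∎

## C From fixed covariances to the posterior

### C.1 Networks that exploit the rounding error are negligible

A CNN can have order $d^2$ hidden parameters and only order $d$ labels, so we do not seek estimates that hold for every network. We use instead that Lemma A.2 holds at an arbitrary exponential rate.

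Fix $T,M,\delta$. Call a network *good* if all its covariances $K^l_\alpha$ are $M$-regular and
$$\|\Psi_X[Y]\|\le C_1,\qquad\|\Psi_X[Y-Y^\delta]\|\le C_1\delta .$$
By Lemma A.2 we can choose $C_1=C_1(T,M)$, independent of $\delta$, so that any fixed $M$-regular network fails with probability at most $2e^{-Td}$. Fubini's theorem and Markov's inequality show that, with probability at least $1-1/d$ over $X$,
$$\pi(M\text{-regular but not good})\le2d\,e^{-Td}.\tag{15}$$

For a good network, Lemma A.3 lets us replace $Y$ by $Y^\delta$ at cost $O(\delta)+o(1)$. Apply Proposition B.2 with $V$ spanned by $g$, the $\psi_j$ and the indicators of the rounding cells. With the continuity from §A.1, we obtain:

> **(G)** Uniformly over good CNNs, (11) and (12) hold with $K=K^L$, up to an error that vanishes as $d\to\infty$ and then $\delta\to0$.

Next we bound the posterior density. The prior means $\mathbb E_\pi K^L_\alpha(p,p)$ are bounded, by induction on the layers. Also $|t|^2\le Cd$ with probability tending to one. The inequalities of Jensen and Hadamard give $\mathcal L_d\le\mathbb E_\pi\ell_Y\le C$, while always $\ell_Y\ge\frac N{2d}\log(2\pi\sigma^2)$. So the posterior has density at most $e^{C_0d}$ with respect to $\pi$, where $C_0$ is independent of $T,M,\delta$.

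Moreover $|m_Y(x)|^2\le\mathcal K(x,x)|t|^2/\sigma^2$, so $\mathbb E_\pi\|m_Y\|^2\le Cd$. The Cauchy–Schwarz inequality now gives:

> **(N)** If $T>2C_0$, a set of prior mass $O(de^{-Td})$ has vanishing posterior mass and makes a vanishing contribution to $\hat f$ in $L^2$.

When $\gamma>0$, Lemma A.1(1) and a union bound over locations give an $M$ for which the irregular networks have prior mass at most $e^{-Td}$. By (15), statement (N) then applies to all networks that are not good. The choices of $T$ and $M$ do not depend on $\delta$.

### C.2 Proof of Theorem 1

The function $F$ is bounded below and continuous on the compact level sets of $I$. So $F+\gamma I$ has compact level sets, and $\mathcal M_\gamma$ is nonempty and compact.

**Parts 1 and 2.** Let $\mathcal C$ be a closed set of kernel tuples. Cover its $M$-regular part by finitely many small closed balls, on each of which $F$ is nearly constant. By (G) and the LDP upper bound, the good networks with $\mathbf K\in\mathcal C$ contribute at most
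$$\exp\big(-d\,[\inf_{\mathcal C}(F+\gamma I)-o(1)]\big)$$
to the evidence. Here $o(1)$ has the meaning given in (G).

Conversely, a small ball around a minimizer $\mathbf K$ has prior mass at least $e^{-d(\gamma I(\mathbf K)+o(1))}$. If $T>\gamma I(\mathbf K)$, this remains true after the networks that are not good are removed. By (G), the evidence is at least $e^{-d(\Phi(\gamma)+o(1))}$.

Taking $\mathcal C$ to be the whole space and using (N) proves part 1. On the complement of an open neighborhood of $\mathcal M_\gamma$, the infimum exceeds $\Phi(\gamma)$, by compactness of level sets. This proves part 2.

**Part 3.** The minimizer need not be unique, so we must rule out a posterior that mixes different predictors. By (G) and (N), relations (11) and (12) hold in probability when $K,K'$ are the top covariances of two independent posterior draws.

Differentiating the evidence in the labels gives
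$$\nabla_t\log p=-\sqrt d\;\mathbb E_{\rm post}v,\qquad\sum_i\partial_{t_i}^2\log p=d\;\mathbb E_{\rm post}\big[\,|v-\mathbb E_{\rm post}v|^2-q\,\big].$$
Gaussian integration by parts in $\varepsilon$ gives $\mathbb E\langle\varepsilon,\nabla_t\log p\rangle=\sigma_*\mathbb E\sum_i\partial_{t_i}^2\log p$. Hence
$$\mathbb E\,\mathbb E_{\rm post}|v-\mathbb E_{\rm post}v|^2=\mathbb E\,\mathbb E_{\rm post}\Big[q-\frac{\langle\varepsilon,v\rangle}{\sigma_*\sqrt d}\Big].$$
By (12), the bracket tends to zero in probability. It is bounded by $C(1+|\varepsilon||t|/d)$, which is bounded in $L^2$. So the left side tends to zero, and $|v_K-v_{K'}|\to0$.

The second limit in (12) now gives $\kappa-\kappa'\to0$, and the third gives $\|m_K-m_{K'}\|\to0$. Predictors of good networks are bounded in $L^2$. With (N), it follows that $\|\hat f-m_K\|\to0$. By (11), $R_d-\mathcal R(K)\to0$. Part 2 and the continuity of $\mathcal R$ finish the proof.

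**Part 4.** Regard $\Phi$ as a function of $(\nu,\sigma_*^2)$. From (3) and (7),
$$\partial_{\sigma_*^2}F=\frac1{2\kappa},\qquad\partial_\nu F=\frac12\Big(\log(2\pi\nu\kappa)+\frac{\mathcal R}{\nu\kappa}\Big).$$
Locally in these parameters, all minimizers lie in one level set of $I$, where both derivatives are bounded. So $\Phi$ is locally Lipschitz, and is differentiable almost everywhere by Rademacher's theorem. At such a point, for any minimizer $\mathbf K$, the function $F(K^L)+\gamma I(\mathbf K)$ touches $\Phi$ from above and so has the same gradient. This gradient determines first $\kappa(K^L)$ and then $\mathcal R(K^L)$. ∎

### C.3 Proof of Theorem 2

Fix $\delta,\eta>0$. Call $\alpha$ *exceptional* if $\sup|(K^L_\alpha)^\delta-K_\infty^\delta|>\eta$. In an LCN, covariances at sites of equal color are independent. By Lemma A.1(2), the prior probability of $j_0$ or more exceptional sites is at most $d^{j_0}e^{-cnj_0/\chi}$. As $\gamma>0$, this is below $e^{-Td}$ for a large fixed $j_0$. In a CNN with $\gamma=\infty$, the probability of any exceptional site is at most $e^{-cn}\le e^{-Td}$.

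By (N), we may restrict to good networks with at most $j_0$ exceptional sites. This set has prior and posterior probability tending to one. For such a network, make four changes.

1. Round the field. By Lemma A.3, $\ell$ and $m$ change by $O(\delta)+o(1)$.
2. Replace the covariance at each non-exceptional site by $K_\infty^\delta$. Lemma A.3, applied to square-root fields on $V$, bounds the change by $o(1)$ plus a quantity that vanishes with $\eta$ for fixed $\delta$.
3. Do the same at the exceptional sites. By Proposition B.2, the change is $o(1)$.
4. Replace $K_\infty^\delta$ by $K_\infty$. This kernel is regular and deterministic, so Lemmas A.2 and A.3 bound the change by $O(\delta)+o(1)$.

All the bounds are uniform over the set. Let $d\to\infty$, then $\eta\to0$, then $\delta\to0$. We get $\mathcal L_d-\ell_{K_\infty}\to0$ and $\|\hat f-m_{K_\infty}\|\to0$. The limiting values follow from step 4 and (11). ∎

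## D Analysis of the variational problem

### D.1 Two lemmas

Write $F'(K)[\cdot]$ for the directional derivative of $F$. It is linear and continuous in trace norm.

**Lemma D.1.** Let $g=0$ and $\sigma_*=\sigma$. Put $E=S_*-S_K$, $P=(S_K+\kappa)^{-1}$ and $b_K=\sigma^2/\kappa^2+\tau[S_KP^2]$. Then
$$2F'(K)[K_*-K]=-\tau[(EP)^2]-\frac\kappa{b_K}\,\tau[EP^2]^2.\tag{16}$$
In particular, $K_*$ minimizes $F$. For every $\eta>0$ there is $c>0$ such that $\tau|E|\ge\eta$ implies $F(K)\ge F(K_*)+c$.

*Proof.* Differentiating (2) in the direction $K_*-K$ gives $\dot\kappa=\kappa\,\tau[EP^2]/b_K$. Since $2F-Q_1$ is stationary in $\kappa$,
$$2\dot F=\tau[EP]-\tau[S_*PEP]-\dot\kappa\,Q_2 .$$
Substitute $S_*=S_K+E$, $PS_KP=P-\kappa P^2$ and $Q_2=b_K+\tau[EP^2]$. The terms linear in $E$ cancel, leaving (16).

Now let $K_s=K_*+s(K-K_*)$ for $0\le s\le1$. Applying (16) at $K_s$ gives
$$2\frac d{ds}F(K_s)=s\Big\{\tau[(EP_s)^2]+\frac{\kappa_s}{b_{K_s}}\tau[EP_s^2]^2\Big\}\ge0.\tag{17}$$
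So $K_*$ is a minimizer, and it suffices to treat the case $\tau|E|=\eta$.

In that case $\tau[S_{K_s}]$, $\kappa_s$, $1/\kappa_s$ and $b_{K_s}$ are bounded. The function $\operatorname{tr}S_{K_s}(\xi)$ is a nonnegative trigonometric polynomial of bounded degree, so it is bounded by a multiple of its mean. Therefore $P_s\succeq c$ and $\tau[(P_s^2-\kappa_s^{-2})^2]\le C$. It follows that
$$\tau[(EP_s)^2]\ge c\,\tau[E^2],\qquad\big|\tau[EP_s^2]-\kappa_s^{-2}\tau[E]\big|\le C\,\tau[E^2]^{1/2}.$$
The braces in (17) are thus at least $c(\tau[E^2]+\tau[E]^2)$.

Since $S_*(\xi)$ has rank at most $r$, the operator $E(\xi)$ has at most $r$ positive eigenvalues. Hence $\eta=\tau|E|\le|\tau[E]|+2\sqrt{r\,\tau[E^2]}$. The braces are therefore bounded below by a positive constant, and we integrate (17). ∎

The process $\mathcal N(0,\mathcal AK^l_\infty)$ has a regular covariance, so it has continuous paths. Let $\mathcal S_l\subset C(\mathcal P_{l+1})$ be the support of its law.

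**Lemma D.2.**

1. $\mathcal S_l$ contains the layer-$l$ pre-activations of every finite CNN with the given $k$ and $\phi$.
2. Let $z_1,\dots,z_r\in\mathcal S_{L-1}$. There are kernels $\tilde K$ arbitrarily close in trace norm to $r^{-1}\sum_j\phi(z_j)\otimes\phi(z_j)$ such that
$$I\big(K^1_\infty,\dots,K^{L-1}_\infty,\ K_\infty+s(\tilde K-K_\infty)\big)\le C_{\tilde K}\,s^2\tag{18}$$
for all $s\in[0,1]$ and all small negative $s$.

*Proof.* (1) The support of a centered Gaussian measure is a closed subspace. Its annihilator consists of the signed measures $\rho$ for which $\int z\,d\rho$ has variance zero. By the formula for $\mathcal A$, this means that $\rho$ has total mass zero and $\iint K^l_\infty\,d\rho_\beta\,d\rho_\beta=0$ for each image $\rho_\beta$ of $\rho$ under $p\mapsto p^\beta$.

For $l\ge1$, the last integral is $\mathbb E(\int\phi(z)\,d\rho_\beta)^2$. It vanishes exactly when $\rho_\beta$ annihilates $\phi(z)$ for all $z\in\mathcal S_{l-1}$. By the Hahn–Banach theorem, $\mathcal S_0$ is the space of affine functions, and
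$$\mathcal S_l=\overline{\operatorname{span}}\,\{1,\ p\mapsto\phi(z(p^\beta)):z\in\mathcal S_{l-1},\ \beta\in[\pm k]\}.\tag{19}$$
The claim follows by induction.

(2) Condition $\mathcal N(0,\mathcal AK_\infty^{L-1})$ on a small uniform ball around $z_j$, and average over $j$. The resulting law has a bounded density $\varphi$ with respect to the Gaussian. Let $\tilde K=\mathbb E[\varphi(z)\,\phi(z)\otimes\phi(z)]$. It approaches the required kernel as the balls shrink.

For the stated $s$, the function $1+s(\varphi-1)$ is a probability density, and it produces the top kernel in (18). By the Donsker–Varadhan inequality, $J$ is at most its relative entropy, which is at most $s^2\mathbb E(\varphi-1)^2$. The lower layers contribute zero. ∎

We record one consequence. Suppose some $\tilde K$ satisfying (18) has $F'(K_\infty)[\tilde K-K_\infty]\ne0$. A small $s$ of the right sign lowers $F$ at first order and raises $I$ only at second order. So $\Phi(\gamma)<F(K_\infty)$ for every finite $\gamma$. Every minimizer then has $I>0$, and using it as a competitor at $\gamma'<\gamma$ gives
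$$\Phi(\gamma')<\Phi(\gamma)<F(K_\infty)\qquad(0<\gamma'<\gamma<\infty).\tag{20}$$

### D.2 Proof of Theorem 3

**Part 1.** $\Phi$ is a minimum of affine functions of $\gamma$, so it is concave. Apply Lemma D.2 to the teacher's top pre-activations, so that $\tilde K$ is close to $K_*$. By (16) and $S_*\ne S_{K_\infty}$, we have $F'(K_\infty)[\tilde K-K_\infty]<0$. This gives (20).

Taking $s=1$ in (18) gives $F(K_*)\le\Phi(\gamma)\le F(\tilde K)+\gamma C_{\tilde K}$. Hence $\Phi(\gamma)\to F(K_*)$ as $\gamma\to0$. As $\gamma\to\infty$, minimizers have $I\le C/\gamma$. They therefore converge to the unique zero of $I$, and $\Phi(\gamma)\to F(K_\infty)$.

**Part 3.** Minimizers satisfy $F(K^L)\le\Phi(\gamma)\to F(K_*)$. Lemma D.1 gives $\tau|S_{K^L}-S_*|\to0$. When $g=0$, the resolvent identity shows that (4) is continuous in the symbol for this norm.

**Part 4.** Given $X$, the true density $p_*$ of the labels is centered Gaussian. Its covariance is the matrix $G$ of §B with $A=I_d\otimes K_*$. The computation in Proposition B.2 applies with this $A$ and no intercept. It gives $-d^{-1}\log p_*(t\mid X)\to F(K_*)$, and shows that the true conditional mean $m_*$ of $f_*$ has test error tending to $\mathcal R(K_*)$.

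For any density $p(\cdot\mid X)$, Markov's inequality gives $\mathbb P(p/p_*\ge e^{\eta d/2})\le e^{-\eta d/2}$. This proves the bound on log loss.

Given the data, $f_*-m_*$ is a centered Gaussian element of $L^2$. Anderson's inequality says that such a Gaussian gives a ball of fixed radius the most mass when the ball is centered at zero. So no estimator is more likely than $m_*$ to have test error below a given level.

**Part 2.** Let $n\to\infty$ with $n/d\to0$. The tuple in (18) with $s=1$ has finite rate. Choose $M$ so that irregular networks have a larger rate. By Lemma A.1 and (15), the good networks in any neighborhood of this tuple have prior mass at least $e^{-O(n)}-2de^{-Td}=e^{-o(d)}$. By (G), $\mathcal L_d\le F(\tilde K)+o(1)$. Letting $\tilde K\to K_*$ and using part 4 gives $\mathcal L_d\to F(K_*)$.

Theorem 2 covers $n/d\to\infty$. Theorem 1 and part 1 show that any finite positive limit of $n/d$ gives a value strictly between $F(K_*)$ and $F(K_\infty)$. Both equivalences follow by passing to subsequences. ∎

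### D.3 Proof of Theorem 4

A Lipschitz function that is not affine is not a polynomial. By Leshno et al. (1993), its compositions with affine functions span a dense subspace of the continuous functions on any compact set. By (19) and induction, every $\mathcal S_l$ contains the affine functions, and $\phi(\mathcal S_l)$ has dense span. If $\langle h,K_\infty h\rangle=0$, the measure $h\,d\mu$ annihilates $\phi(\mathcal S_{L-1})$, so $h=0$. Thus $K_\infty$ is injective, and $S_{K_\infty}(\xi)$ has the same rank as $\Gamma(\xi)$.

Take an orthonormal basis of the functions of one pixel that contains the constant $1$. Form its products over the patch, and keep those with a nonconstant factor at the lexicographically first site. There are $\varrho$ of them, and they are orthonormal and centered. Two of them placed at different centers are uncorrelated, because the earlier of the two first sites lies outside the other patch. So $\Gamma(\xi)$ compresses to the identity on their span, and has rank at least $\varrho$. As $S_*(\xi)$ has rank at most $r$, the last claim of the theorem follows.

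Since $\kappa^2Q_2\ge\sigma^2$, equation (4) gives
$$\nu(\mathcal R(K_\infty)-\sigma^2)\ge\sigma^2\,\tau[S_{K_\infty}^2(S_{K_\infty}+\kappa)^{-2}].$$
As $\nu\to\infty$, $\kappa$ decreases to zero. By monotone convergence, the trace increases to the mean rank of $S_{K_\infty}$, which is at least $\varrho$.

At $K=K_*$, equation (2) gives $\kappa Q_2=\Delta$, so $\mathcal R(K_*)=\nu\kappa$. It also gives $\sigma^2/\kappa\ge\nu-r$. Hence $\mathcal R(K_*)\le\sigma^2\nu/(\nu-r)$. ∎

### D.4 Proof of Theorem 5

Apply Lemma D.2(2) with $z_j=0$. Then $\tilde K$ is close to the constant kernel $\phi(0)^2$, whose symbol is zero. At amplitude $\lambda=0$ the target vanishes, and $F$ depends on $K$ only through its symbol. So (16), with $E=-S_{K_\infty}\neq0$, lets us fix $\tilde K$ such that $F'(K_\infty)[\tilde K-K_\infty]<0$ at $\lambda=0$.

By (3), this derivative is an affine function of $\lambda^2$. It therefore vanishes for at most one $\lambda\ge0$. For every other amplitude, (20) applies. ∎
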